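# Asymptotically Exact Regret in Dynamic Fair Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner divides $T$ sequentially arriving resources among agents with linear utilities in order to maximize a Hölder mean of their utilities. Arrivals are independent draws from a known finite distribution. Balseiro and Xia (2022) showed that the regret against the hindsight optimum can be kept at $O(1)$. We determine its optimal value. Under the egalitarian welfare, the least regret of any online policy is $\rho+O(T^{-1/2})$. Under every smooth, inequality-averse Hölder mean, including the Nash social welfare, it is $\rho/T+O(T^{-3/2})$, which improves the known guarantee by a factor of order $T$. In both cases $\rho$ is a Gaussian average of the values of finitely many balancing problems that do not involve $T$. We give a policy that attains the leading constant with $O(\log\log T)$ fluid solves and one further program of size polylogarithmic in $T$. Neither nondegeneracy nor uniqueness of fluid solutions is assumed. On an explicit instance, the policies of Balseiro and Xia remain bounded away from optimality.

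## 1. Introduction

Food banks, organ registries and advertising platforms must distribute supply as it arrives, while their fairness is judged by what each recipient has accumulated at the end. Hölder means provide a standard scale for this judgment. They run from the utilitarian welfare, through the Nash social welfare, to the egalitarian welfare, which counts only the worst-off agent.

Balseiro and Xia (2022) studied this problem for independent arrivals from a known finite distribution. They proved that a static fluid policy has bounded regret under every smooth Hölder mean. They also proved that Backward Infrequent Re-solving with Thresholding ($\mathsf{BIRT}$) has bounded regret under the egalitarian welfare.

A bound of $O(1)$ does not say how much of the loss is unavoidable. Under the egalitarian welfare, it leaves open whether the optimal regret converges and whether a tractable policy can match it. Under smooth metrics, it leaves even the order open. Balseiro and Xia observed vanishing regret in simulations and reported that they could not explain it.

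**Contributions.** We answer these questions for every finite distribution. In the table, $q$ is the exponent of the Hölder mean and $\rho_q$ is the constant defined in (5).

| Welfare | Balseiro and Xia (2022) | Optimal regret (Theorem 1) |
|---|---|---|
| Egalitarian, $q=-\infty$ | $O(1)$ | $\rho_q+O(T^{-1/2})$ |
| Smooth, $-\infty<q<1$ | $O(1)$ | $\rho_q/T+O(T^{-3/2})$ |

The upper bounds come from a policy that we call Tracking with Exact Finish ($\mathsf{TEF}_m$). It follows a forecast of the hindsight allocation, updates the forecast $O(\log\log T)$ times, and optimizes the last $m$ periods exactly. Its leading constant exceeds $\rho_q$ by at most $Ce^{-c\sqrt m}$. Hence any $m\to\infty$ is asymptotically optimal, however slowly it grows. For smooth metrics, the order $1/T$ is reached already with $m=0$, without dividing any resource.

We also characterize when $\rho_q>0$ and solve one instance in closed form. There the optimal egalitarian regret tends to $2/3$, whereas the regret of $\mathsf{BIRT}$ is asymptotically at least $19/27$.

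### 1.1. Related work

**Fair allocation.** For unknown distributions, regret of order $\sqrt T$ under the egalitarian welfare follows from Agrawal and Devanur (2015), Devanur et al. (2019) and Kawase and Sumita (2022). For smooth Hölder means, Yang et al. (2026) show that a greedy policy has polylogarithmic regret without knowledge of the distribution or finite support. They use time-averaged utilities and therefore state the rate as $\tilde O(1/T)$. On that scale, our rate for known finite distributions is $1/T^2$. The closest work is Balseiro and Xia (2022), whose model and benchmark we keep.

**Dynamic resource allocation.** Jasin and Kumar (2012) obtained bounded regret under nondegeneracy. Arlotto and Gurvich (2019), Bumpensanti and Wang (2020) and Vera and Banerjee (2021) obtained it without that assumption, and Banerjee and Freund (2025) treated general objectives of the type-action counts. Li et al. (2024) allow unknown probabilities with $O(\log\log T)$ solves, and Li and Zhang (2026) dispense with linear programs altogether. Freund et al. (2023) obtain bounded terminal imbalance in load balancing by intervening only near the end. These results bound the loss by a constant, but do not identify the best constant or give a vanishing gap to the optimal online policy. Section 4.3 lists the ideas we borrow.

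### 1.2. Notation

We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, $e_i$ for a unit vector and $*$ for the entrywise product. For a vector or matrix, $|\cdot|$ is the largest absolute entry, and inequalities are entrywise. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the distribution and on $q$.

## 2. Problem formulation

In period $t\in[T]$ the planner observes marginal utilities $b_t\in[0,1]^n$ and irrevocably chooses shares $x_t\in\Delta_n$. The cumulative utilities are $B_t=\sum_{s\le t}b_s*x_s$. An online policy $\pi$ chooses $x_t$ as a function of $b_1,\dots,b_t$ and earns $\mathsf{ALG}(\pi)=w(B_T)$. The hindsight optimum $\mathsf{OPT}$ maximizes $w(B_T)$ with all arrivals known. We study
$$\mathcal R_T(\pi)=\mathbb E[\mathsf{OPT}-\mathsf{ALG}(\pi)],\qquad \mathcal R_T^*=\inf_\pi\mathcal R_T(\pi).$$
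Randomization does not help, because $w$ is concave.

### 2.1. Welfare metric

The welfare is $w(B)=\big(\frac1n\sum_i(B^i)^q\big)^{1/q}$, extended continuously to $\mathbb R_+^n$. It is the geometric mean for $q=0$ and the minimum for $q=-\infty$. For $q=1$ the greedy policy has zero regret, so we fix $q\in[-\infty,1)$. To treat all cases together, put
$$\sigma_T=1\ \text{ if }q=-\infty,\qquad \sigma_T=T\ \text{ if }q>-\infty.$$

### 2.2. Arrival model

Arrivals are independent with a known law $P$, under which $b_t=\beta_\ell$ with probability $p_\ell>0$ for $\ell\in[L]$. Let $N_\ell(t)$ count the type-$\ell$ arrivals through period $t$, and let $Z_\ell^i(t)$ be the amount of them given to agent $i$.

We assume that every agent values some type. This loses no generality. An agent who values nothing makes the welfare identically zero when $q\le0$, and deleting that agent only rescales the welfare when $0<q<1$.

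## 3. Fluid problem and terminal balancing

For $y\in\mathbb R^{L\times n}$, let $\nu(y)_\ell=\sum_i y_\ell^i$ and $u(y)^i=\sum_\ell\beta_\ell^iy_\ell^i$. The fluid problem with supply $N$ is
$$H(N)=\max\{w(u(y)):y\ge0,\ \nu(y)=N\}.\tag{1}$$
In particular, $\mathsf{OPT}=H(N(T))$. For $N>0$, let $Y(N)$ be the optimal solution of least Euclidean norm, and put $\bar u(N)=u(Y(N))$. Both maps are positively homogeneous. All proofs are in the appendix.

**Lemma 1.** *On the positive orthant, $\bar u>0$ and $Y$ is Lipschitz. Finitely many hyperplanes through the origin cut the orthant into regions on each of which $Y$ is linear.*

We extend $Y$ continuously to $N\ge0$, where it remains optimal because $H$ is continuous. Let $\Lambda\ge1$ be a Lipschitz constant for $Y$.

For weights $\lambda$, define the price $\chi_\ell(\lambda)=\max_i\lambda^i\beta_\ell^i$ and the reduced cost $d_\ell^i(\lambda)=\chi_\ell(\lambda)-\lambda^i\beta_\ell^i$. When $q>-\infty$, put $\alpha_\ell^i=(\beta_\ell^i)^{1/(1-q)}$, so that
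$$\beta_\ell^i\,\partial_iw(B)=\frac1n\Big(\frac{\alpha_\ell^i\,w(B)}{B^i}\Big)^{1-q}.\tag{2}$$

**Cells.** For each linear piece of $Y$, consider the linear forms $Y_\ell^i$, together with
$$\bar u^i-\bar u^j\quad(q=-\infty)\qquad\text{or}\qquad \alpha_\ell^j\bar u^i-\alpha_\ell^i\bar u^j\quad(q>-\infty).$$
Let $\Phi$ consist of the nonzero forms among these, the coordinates $N_\ell$, and the forms defining the hyperplanes of Lemma 1. Scale each form so that its absolute coefficients sum to one. The *margin* $\mu(N)=\min_{\phi\in\Phi}|\phi(N)|$ is then $1$-Lipschitz.

A *cell* is a connected component of $\{N>0:\mu(N)>0\}$. There are finitely many cells, and each is an open convex cone. On a cell,
$$\text{each form listed for its piece vanishes identically or has absolute value at least }c\mu(N).\tag{3}$$

Fix a cell $Q$. On $Q$, the matrix $Y(N)$ has a constant support $S\subseteq[L]\times[n]$, and $\bar u(N)=\sum_\ell N_\ell h_\ell$ for fixed vectors $h_\ell\in\mathbb R^n$. Reassignments within $S$ change utilities along the subspace
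$$U=\{u(y):y\in\mathbb R^{L\times n}\text{ is supported on }S,\ \nu(y)=0\}.$$

**The balancing problem.** We attach to $Q$ a set $A\supseteq S$ of allowed pairs and a terminal cost $f$.

- If $q=-\infty$, every pair is allowed. Let $I$ be the set of agents with $\bar u^i=H$ on $Q$, and put $f(v)=\max\{0,\max_{i\in I}(-v^i)\}$.
- If $q>-\infty$, let $A$ be the set of pairs with $d_\ell^i(\nabla w(\bar u(N)))=0$. By (2), this set is constant on $Q$. With $u_*=\bar u(p)$ and $\lambda_*=\nabla w(u_*)$, put $f(v)=\frac{1-q}{2}\sum_i(\lambda_*^i/u_*^i)(v^i)^2$.

Let $X_\ell$ be the set of $x\in\Delta_n$ supported on $\{i:(\ell,i)\in A\}$. Define
$$W_0=f,\qquad W_{k+1}(v)=\sum_\ell p_\ell\min_{x\in X_\ell}W_k(v+\beta_\ell*x-h_\ell),\qquad r_k(Q)=\inf_{v\in U}W_k(v).\tag{4}$$
The state $v$ represents the difference between actual and hindsight utilities. Thus $r_k(Q)$ is the loss caused by the last $k$ arrivals when the planner may choose the starting state freely. By induction, each $W_k$ is convex and nonnegative.

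**Lemma 2.** *Fix a cell $Q$.*

*(a) If $q=-\infty$, then $\sum_\ell N_\ell\chi_\ell(\lambda)$ has a unique minimizer $\lambda_Q\in\Delta_n$, the same for all $N\in Q$. It is supported on $I$, and $h_\ell^i=\chi_\ell(\lambda_Q)$ for $i\in I$. The projection of $U$ onto $\mathbb R^I$ is $\{v:\lambda_Q\cdot v=0\}$.*

*(b) We have $\beta_\ell^ie_i-h_\ell\in U$ for $(\ell,i)\in S$. If $q>-\infty$, this holds for all $(\ell,i)\in A$.*

*(c) The sequence $r_k(Q)$ is nondecreasing, and $r_k(Q)=W_k(v_k^*)$ for some $v_k^*\in U$ with $|v_k^*|\le Ck$.*

An online planner cannot choose the starting state. The next result shows that this hardly matters. A *static rule* on $S$ is a matrix $\xi$ supported on $S$ with rows in $\Delta_n$. Its drift is $g(\xi)=\sum_\ell p_\ell(\beta_\ell*\xi_\ell-h_\ell)\in U$.

**Proposition 1.** *The limit $r(Q)=\lim_kr_k(Q)$ is finite, and $r(Q)-r_k(Q)\le Ce^{-c\sqrt k}$. If a static rule $\xi$ has all entries on $S$ at least $\gamma>0$, then*
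$$W_k(-k\,g(\xi))\le r(Q)+Ce^{-c\sqrt k},$$
*where the constants may also depend on $\gamma$.*

In a degenerate instance, $p$ borders several cells, and the fluctuations of the arrivals select one of them. Let $G$ be a centered Gaussian vector with covariance $\operatorname{diag}(p)-pp^\top$. Define
$$\omega_Q=\mathbb P\{p+\delta G\in Q\text{ for all small }\delta>0\},\qquad \rho_q=\sum_Q\omega_Q\,r(Q).\tag{5}$$
If $\phi\in\Phi$ and $\phi(p)=0$, then $\phi(G)$ has variance $\sum_\ell p_\ell\phi_\ell^2>0$. Hence the weights $\omega_Q$ sum to one.

**Lemma 3.** *(a) We have $\rho_q>0$ if and only if $r_1(Q)>0$ for some cell with $\omega_Q>0$.*

*(b) Let $q=-\infty$, and let $V_k(B)$ be the optimal expected online welfare with initial utilities $B$ and $k$ periods. Then*
$$r_k(Q)=\inf_{B\ge0}\Big\{\lambda_Q\cdot B+k\sum_\ell p_\ell\chi_\ell(\lambda_Q)-V_k(B)\Big\}.$$

Part (a) reduces the positivity of $\rho_q$ to one-period problems. Part (b) shows that the egalitarian constant depends on a cell only through its dual prices.

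## 4. A policy with asymptotically optimal regret

The policy has three components.

**Forecast and schedule.** When $k$ arrivals remain, the forecast of total supply is $F_k=N(T-k)+kp$. Thus $F_T=Tp$ and $F_0=N(T)$. The schedule is $k_0=T$, $k_{j+1}=\lfloor k_j^{2/3}\rfloor$, ending at $1$, and it has $O(\log\log T)$ terms. For $k\in[T]$, let $\bar k$ be the smallest scheduled value that is at least $k$. Then $k\le\bar k\le k^{3/2}$.

**Tracking.** Each resource goes to the agent who is furthest behind the current plan for its type.

**Exact finish.** The last $m$ periods are optimized as one concave program on their scenario tree. It has at most $nmL^m$ allocation variables, and it is a linear program when $q=-\infty$.

> **Algorithm 1: Tracking with Exact Finish ($\mathsf{TEF}_m$)**
>
> **Input:** $T$, $P$, $q$ and $m\in\{0,\dots,T\}$.
>
> 1. For $k=T,T-1,\dots,m+1$:
>    - If $k$ is scheduled, compute $Y(F_k)$.
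>    - Observe the type $\ell$ of arrival $T-k+1$.
>    - Among agents with $Y(F_{\bar k})_\ell^i>0$, give the whole resource to one who maximizes the *deficit* $Y(F_{\bar k})_\ell^i-Z_\ell^i(T-k)$.
> 2. In the last $m$ periods, follow an online policy that maximizes $\mathbb E[w(B_T)\mid B_{T-m}]$.

### 4.1. Performance analysis

**Theorem 1.** *Fix a finite distribution $P$ and $q\in[-\infty,1)$. There are $C,c>0$ such that, for all $T\ge1$ and $0\le m\le T$,*
$$\rho_q-\frac C{\sqrt T}\ \le\ \sigma_T\mathcal R_T^*\ \le\ \sigma_T\mathcal R_T(\mathsf{TEF}_m)\ \le\ \rho_q+Ce^{-c\sqrt m}+\frac C{\sqrt T}.$$

**Remark.** Taking $m=T$ gives the expansions in the introduction. Taking $m=0$ gives regret $O(1/T)$ for every finite $q$. Taking $m=\lceil\log\log T\rceil$ gives
$$\mathcal R_T(\mathsf{TEF}_m)=\mathcal R_T^*+o(1/\sigma_T)$$
with a final program of size polylogarithmic in $T$. The constants are not uniform in $P$ or $q$.

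The proof uses two further results. The first says that tracking stays close to the hindsight allocation and keeps a reserve on every pair in the plan.

Put $\gamma=\min_\ell p_\ell/(8n)$ and $\eta=\gamma/\Lambda$. Call $k\in[T]$ *irregular* if $\max\{|F_k-F_0|,|F_{\bar k}-F_0|\}>\eta k$. Let $\kappa$ be the maximum of $\lceil1/\gamma\rceil$ and all irregular indices.

**Proposition 2.** *An index $k$ is irregular with probability at most $Ce^{-c\sqrt k}$. Under $\mathsf{TEF}_0$, every sample path satisfies $\sigma_T(\mathsf{OPT}-\mathsf{ALG})\le C\kappa^3$. Moreover, whenever $\kappa<k\le T$,*
$$Y(F_k)_\ell^i-Z_\ell^i(T-k)\ \ge\ \min\{Y(F_k)_\ell^i,\ \gamma k\}\qquad\text{for all }\ell,i.\tag{6}$$

The second result compares the original problem with the balancing problem once the remaining arrivals can no longer change the cell.

**Proposition 3.** *There is a constant $M\ge2$ such that the following holds for all large $T$. Let $1\le k\le T^{1/3}$, and condition on a history through period $T-k$ with*
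$$\mu(F_k)\ge Mk,\qquad |F_k-Tp|\le T^{2/3}.$$
*Let $Q$ be the cell of $F_k$, and put $\varepsilon=(|F_k-Tp|+k)/T$.*

*(a) Every online continuation has conditional expected regret at least $(r_k(Q)-C\varepsilon)/\sigma_T$.*

*(b) If (6) holds, some online continuation has conditional expected regret at most $(r(Q)+Ce^{-c\sqrt k}+C\varepsilon)/\sigma_T$.*

To prove Theorem 1, we apply Proposition 3 at the first time near the end at which $\mu(F_k)\ge Mk$. Proposition 1 makes the two bounds meet, and the central limit theorem produces the weights $\omega_Q$.

### 4.2. The need for an exact finish

The following instance shows that the improvement is strict in both regimes.

**Proposition 4.** *Let $n=2$, and let $P$ be uniform on $(1,0)$, $(0,1)$ and $(1,1)$.*

*(a) For $q>-\infty$, we have $\rho_q=1-q$, while the regret of the static fluid policy tends to $(1-q)/6$.*

*(b) For $q=-\infty$, we have $\rho_q=2/3$. Any policy that commits at time $T-2$ to one type-dependent allocation rule for the last two periods has $\liminf_T\mathcal R_T\ge19/27$.*

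The policy $\mathsf{BIRT}$ makes such a commitment for every value of its parameter.

### 4.3. Technical novelty

The backward schedule follows Bumpensanti and Wang (2020). They and Balseiro and Xia (2022) also use the principle of keeping past allocations below a hindsight solution. Choosing the largest remaining entry of a plan appears in Vera and Banerjee (2021), Banerjee and Freund (2025) and Li et al. (2024). We therefore do not regard the $O(1)$ egalitarian bound for $\mathsf{TEF}_0$ as new. Lemma 1 uses the polyhedral reasoning of Robinson (1981), and the free starting state is an information relaxation in the spirit of Brown et al. (2010).

The first new step concerns smooth metrics. Tracking misallocates only $O(1)$ resources in expectation, and each such decision was optimal for a nearby forecast. Each therefore costs $O(1/T)$ rather than $O(1)$.

The second is Proposition 1, a turnpike statement (compare McKenzie 1976) for a problem with no strictly convex running cost. Its proof alternates two operations. Averaging with an optimal state halves the excess cost on a ball of states, but also halves the radius of the ball. A short period of steering then restores the radius.

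The third is the reduction to finitely many balancing problems, which gives matching constants even for degenerate instances.

## 5. Conclusion

The optimal regret in dynamic fair allocation is determined by the last few arrivals and by the cell in which total supply falls. It converges under the egalitarian welfare and is $O(1/T)$ under smooth Hölder means. Infrequent tracking followed by a short exact finish attains the leading constant.

We do not know whether $e^{-c\sqrt m}$ can be replaced by $e^{-cm}$, and we have not analyzed $\mathsf{BIRT}$ itself under smooth metrics. The exact additional cost of learning $P$ is another open question.

## References

Agrawal S, Devanur NR (2015) Fast algorithms for online stochastic convex programming. *Proc. SODA*.

Arlotto A, Gurvich I (2019) Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9(3).

Balseiro SR, Xia S (2022) Uniformly bounded regret in dynamic fair allocation. arXiv:2205.12447.

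Banerjee S, Freund D (2025) Good prophets know when the end is near. *Management Science*, doi:10.1287/mnsc.2023.04307.

Bentkus V (2003) On the dependence of the Berry–Esseen bound on dimension. *J. Statistical Planning and Inference* 113(2).

Brown DB, Smith JE, Sun P (2010) Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58(4).

Bumpensanti P, Wang H (2020) A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66(7).

Devanur NR, Jain K, Sivan B, Wilkens CA (2019) Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *J. ACM* 66(1).

Freund D, Hssaine C, Zhao JK (2023) End-of-horizon load balancing problems: Algorithms and insights. arXiv:2306.01968.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *J. Research of the National Bureau of Standards* 49(4).

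Jasin S, Kumar S (2012) A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37(2).

Kawase Y, Sumita H (2022) Online max-min fair allocation. *Proc. SAGT*.

Li G, Wang Z, Zhang J (2024) Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

Li M, Zhang J (2026) A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

McKenzie LW (1976) Turnpike theory. *Econometrica* 44(5).

Robinson SM (1981) Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study* 14.

Vera A, Banerjee S (2021) The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3).

Yang Z, Kumar R, Kroer C (2026) Online generalized-mean welfare maximization: Achieving near-optimal regret from samples. arXiv:2602.10469.

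## Appendix A. Proofs

Besides Hoeffding's inequality, we use two published results.

- **Hoffman (1952).** For a fixed coefficient matrix, every consistent system of linear inequalities has a solution whose norm is at most a constant times the norm of the right-hand side.
- **Berry–Esseen (Bentkus 2003).** Consider $T$ independent copies of a fixed bounded, centered random vector with nonsingular covariance. The law of their sum divided by $\sqrt T$ differs from the Gaussian law with that covariance by $O(T^{-1/2})$, uniformly over convex sets.

For $q>-\infty$, let $\psi(s)=s^q/q$, or $\psi(s)=\log s$ if $q=0$. Then $\psi$ is increasing, $\psi(w(B))=\frac1n\sum_i\psi(B^i)$, and $\psi''\le-(1-q)$ on $(0,1]$. Fix $\Gamma\ge1$ such that $|\beta_\ell*x-h_\ell|\le\Gamma$ for all cells, types and $x\in\Delta_n$.

### A.1. Proof of Lemma 1

Call a map on $\{N>0\}$ *polyhedral* if its graph is the intersection of $\{N>0\}$ with a finite union of closed polyhedral cones. We first find a polyhedral map $\tau>0$ such that the optimal set of (1) is
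$$\{y\ge0:\nu(y)=N,\ u(y)\ge\tau(N)\}.$$
Equal division gives every agent positive utility, so $H(N)>0$. For $q=-\infty$, take $\tau=H\mathbf 1$. By linear programming duality, $H$ is a minimum of finitely many linear forms, so $\tau$ is polyhedral.

For $q>-\infty$, let $\tau(N)$ be the optimal utility vector, which is unique by strict concavity of $\psi$. It is positive: for $q\le0$ because $H>0$, and for $0<q<1$ because $\psi'(0+)=\infty$. By (2), a feasible $y$ with $u(y)>0$ is optimal exactly when
$$\alpha_\ell^i\,u(y)^j\ge\alpha_\ell^j\,u(y)^i\qquad\text{for all }j\tag{7}$$
holds for every $(\ell,i)$ in its support. Every such pair has $\beta_\ell^i>0$ or $\beta_\ell=0$.

For each set $E$ of pairs with this last property, consider the cone of $(N,y)$ such that $y\ge0$ is supported on $E$, $\nu(y)=N$, and (7) holds on $E$. If $N>0$, these conditions force $u(y)>0$. Indeed, given $j$, choose $\ell$ with $\beta_\ell^j>0$ and $i$ with $y_\ell^i>0$; the right side of (7) is then positive. So these cones describe exactly the optimal solutions, and their linear images show that $\tau$ is polyhedral.

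The least-norm point of the optimal set is characterized by its Karush–Kuhn–Tucker conditions. Once a complementarity pattern is fixed, these conditions are homogeneous and linear in $N$, $\tau$, $y$ and the multipliers. Projection shows that $Y$ is polyhedral.

Since $Y$ is single-valued, each convex cone in its graph is the graph of a linear map on a relatively closed polyhedral domain. Every segment in the orthant is covered by finitely many closed subsegments, each within one domain. Hence $Y$ is Lipschitz. The hyperplanes defining the domains give the required regions. ∎

### A.2. Proof of Lemma 2

**(a)** By the minimax theorem, $H(N)=\min_{\lambda\in\Delta_n}\sum_\ell N_\ell\chi_\ell(\lambda)$. For a minimizer $\lambda$ at some $N\in Q$, equality holds throughout
$$H(N)\le\lambda\cdot\bar u(N)\le\sum_\ell N_\ell\chi_\ell(\lambda).$$
Thus $\lambda$ is supported on $I$ and $d_\ell^i(\lambda)=0$ on $S$. It follows that $\lambda\perp U$ and that both equalities hold on all of $Q$. Comparing coefficients gives $h_\ell^i=\chi_\ell(\lambda)$ for $i\in I$.

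Let $\lambda'$ be any vector supported on $I$ and orthogonal to $U$, and put $s=\sum_i\lambda'^i$. For each $\ell$, the product $\lambda'^i\beta_\ell^i$ has a common value $\chi'_\ell$ over the pairs $(\ell,i)\in S$. On the open set $Q$,
$$\sum_\ell N_\ell\chi'_\ell=\lambda'\cdot\bar u(N)=sH(N),$$
so $\chi'_\ell=s\chi_\ell(\lambda)$. Since $\bar u>0$, each agent $i$ has a pair $(\ell,i)\in S$ with $\beta_\ell^i>0$. Hence $\lambda'=s\lambda$. This proves both uniqueness and the claim about the projection.

**(b)** Let $Y_Q$ be the linear extension of $Y$ from $Q$. The matrix $Y_Q(e_\ell)$ is supported on $S$, has row sums $e_\ell$, and has utility vector $h_\ell$. Subtracting it from the unit matrix at $(\ell,i)\in S$ proves the first claim.

Let $q>-\infty$. It remains to show that $\beta_\ell^ie_i-\beta_\ell^je_j\in U$ whenever $(\ell,i),(\ell,j)\in A$ and $\beta_\ell\ne0$. Fix $\lambda=\nabla w(\bar u(N^0))$ for some $N^0\in Q$. For such pairs,
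$$\beta_\ell^ie_i-\beta_\ell^je_j=\chi_\ell(\lambda)\,(e_i/\lambda^i-e_j/\lambda^j),$$
and (2) shows that $\bar u^i$ and $\bar u^j$ are proportional on $Q$.

Join two agents if they share a nonzero type in $S$, and call the connected components *groups*. Within a group, $e_i/\lambda^i-e_j/\lambda^j\in U$ and all utilities are proportional on $Q$. Also, on $Q$,
$$\sum_{i\text{ in the group}}\lambda^i\bar u^i(N)=\sum_{\ell\text{ assigned to the group}}\chi_\ell(\lambda)N_\ell.$$
Utilities in different groups are therefore nonzero linear forms in disjoint sets of coordinates, and cannot be proportional. So two agents allowed for the same nonzero type belong to one group, which proves the claim.

**(c)** For $q>-\infty$, part (b) shows that the dynamics preserve $U$, so $r_{k+1}\ge r_k$. The bounds $W_k(v)\ge c\max\{0,|v|-\Gamma k\}^2$ and $W_k(0)\le Ck^2$ give the required minimizer.

For $q=-\infty$, the function $W_k$ depends only on the coordinates in $I$ and is nonincreasing in them. By (a), the vector $v-(\lambda_Q\cdot v)\mathbf 1$ agrees on $I$ with a point of $U$. Therefore
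$$W_k(v)\ge r_k\qquad\text{whenever }\lambda_Q\cdot v\le0.\tag{8}$$
No step increases $\lambda_Q\cdot v$, because $\lambda_Q\cdot h_\ell=\chi_\ell(\lambda_Q)$. Thus $r_{k+1}\ge r_k$.

Suppose $v\in U$ and $W_k(v)\le W_k(0)$. Since $W_k(0)\le\Gamma k$, we have $v^i\ge-2\Gamma k$ on $I$. The system
$$v'\in U,\qquad v'^i\ge\min\{v^i,\Gamma k\}\quad(i\in I)$$
is solved by $v$, so Hoffman's bound gives a solution with $|v'|\le Ck$. A coordinate that starts at $\Gamma k$ or above cannot become negative in $k$ steps. Hence $W_k(v')\le W_k(v)$, and continuity gives a minimizer of norm at most $Ck$. ∎

### A.3. Proof of Proposition 1

We may assume $\gamma\le1/n$. In this proof, enlarge $\Gamma$ so that $|v_j^*|\le\Gamma j$ for all $j$. For $a\in U$, put
$$\overline W_j(a,R)=\sup\{W_j(v):v\in U,\ |v-a|\le R\}.$$

*Steering.* On matrices supported on $S$ with zero row sums, the linear map $y\mapsto\sum_\ell p_\ell\beta_\ell*y_\ell$ has range $U$. Hence there is $\theta>0$ with the following property. If $\xi\ge\gamma$ on $S$, then every point of $U$ within distance $\theta$ of $g(\xi)$ is the drift of some static rule on $S$.

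Suppose $v\in U$ and $v+s\,g(\xi')=a$ for a static rule $\xi'$ on $S$. Following $\xi'$ for $s$ periods keeps the state in $U$ and gives it mean $a$. Since $W_j(z)\le C(1+|z|+j)^2$, Hoeffding's inequality yields
$$W_{j+s}(v)\le\overline W_j(a,R)+C(1+|a|+j+s)^2\exp\Big(-\frac{R^2}{2\Gamma^2s}\Big).\tag{9}$$
Let $g^0$ be the drift of the rule that is uniform on each row of $S$. Every $v\in U$ within $\theta s$ of $a-sg^0$ can be steered to mean $a$ in $s$ periods. Thus
$$\overline W_{j+s}(a-sg^0,\theta s)\le\overline W_j(a,\theta s/2)+C(1+|a|+j+s)^2e^{-cs}.\tag{10}$$

*Averaging.* Convexity gives
$$\overline W_j\Big(\frac{a+v_j^*}2,\frac R2\Big)\le\frac{r_j+\overline W_j(a,R)}2.\tag{11}$$
Both (10) and (11) preserve the property that the center at horizon $j$ has norm at most $\Gamma j$.

*Step 1: reduce the excess.* Fix an integer $s\ge1$, and start from $\overline W_0(0,\theta s/2)\le Cs^2$. A round consists of (10) followed by (11). It adds $s$ to the horizon, returns the radius to $\theta s/2$, and halves the excess over $r_{s^2}$ up to an error of $Cs^4e^{-cs}$. Here we use $r_j\le r_{s^2}$ for $j\le s^2$. After $s$ rounds we have a center $a_0$ with
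$$\overline W_{s^2}(a_0,\theta s/2)\le r_{s^2}+Cs^22^{-s}+Cs^4e^{-cs}\le r_{s^2}+Ce^{-cs}.$$

*Step 2: enlarge the ball.* Apply (10) with lengths $s,2s,4s,\dots$. The errors sum to at most $C\sum_{i\ge0}(2^is)^4e^{-c2^is}\le Ce^{-cs}$. So for every $i\ge0$, with $j_i=s^2+(2^i-1)s$, there is $a_i\in U$ such that
$$|a_i|\le\Gamma j_i,\qquad\overline W_{j_i}(a_i,\theta2^{i-1}s)\le r_{s^2}+Ce^{-cs}.\tag{12}$$
The supremum in (12) is at least $r_{j_i}$. Letting $i\to\infty$ gives $r(Q)\le r_{s^2}+Ce^{-cs}<\infty$. The choice $s=\lfloor\sqrt k\rfloor$ proves the first assertion.

*Step 3: enter the ball.* Fix $\delta\in(0,1/4)$ with $8\Gamma\delta\le\theta$. Bounded values of $k$ are absorbed in $C$, so assume $\delta k\ge1$. Take $s=\lfloor\sqrt{\delta k}\rfloor$ and the largest $i$ with $2^is\le\delta k$. Then $j_i\le2\delta k$, and the radius in (12) is at least $\theta\delta k/4$. For $v=-kg(\xi)$,
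$$\Big|\frac{a_i-v}{k-j_i}-g(\xi)\Big|=\frac{|a_i+j_ig(\xi)|}{k-j_i}\le8\Gamma\delta\le\theta.$$
We can therefore apply (9) for $k-j_i$ periods. Together with (12), this gives
$$W_k(v)\le r(Q)+Ce^{-cs}+Ck^2e^{-ck}\le r(Q)+Ce^{-c\sqrt k}.\qquad∎$$

### A.4. Proof of Lemma 3

**(a)** Since $r(Q)\ge r_1(Q)$, it suffices to show that $r_1(Q)=0$ implies $r(Q)=0$. If $r_1(Q)=0$, there are $v\in U$ and $x_\ell\in X_\ell$ with $f(v+\beta_\ell*x_\ell-h_\ell)=0$ for every $\ell$. The zero set of $f$ is a convex cone. Starting from $kv$ and always using $x_\ell$ on type $\ell$ therefore gives terminal cost zero after $k$ periods.

**(b)** Let $V_k^I$ be the online value when the minimum is taken only over $I$. On states reachable from $U$ we have $\lambda_Q\cdot v\le0$, and hence $f(v)=-\min_{i\in I}v^i$. Lemma 2(a) then gives
$$W_k(v)=\lambda_Q\cdot v+k\sum_\ell p_\ell\chi_\ell(\lambda_Q)-V_k^I(v)\qquad(v\in U).$$
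The right side is unchanged when a multiple of $\mathbf 1$ is added to $v$. By Lemma 2(a), its infimum over $U$ equals its infimum over $\mathbb R_+^n$. Finally, $V_k\le V_k^I$, with equality when the agents outside $I$ start with sufficiently large utilities. ∎

### A.5. Proof of Proposition 2

Since $\bar k\le k^{3/2}$, Hoeffding's inequality bounds the probability that $k$ is irregular by $4L\exp(-2\eta^2\sqrt k)$.

Suppose type $\ell$ arrives when $k>\kappa$ arrivals remain. Its deficits, summed over all agents, equal
$$(F_{\bar k}-F_k)_\ell+kp_\ell\ge(8n\gamma-2\eta)k\ge6n\gamma k.$$
The largest deficit is thus at least $6\gamma k$. Being positive, it belongs to an agent in the support of the plan. Also $|Y(F_{\bar k})-Y(F_0)|\le\gamma k$. So the chosen agent $i$ satisfies
$$Y(F_0)_\ell^i-Z_\ell^i(T-k+1)\ge6\gamma k-\gamma k-1\ge4\gamma k.\tag{13}$$

Inequality (6) is immediate for a pair that has not been used by time $T-k$. For any other pair, apply (13) at its last use and combine it with $|Y(F_k)-Y(F_0)|\le\gamma k$.

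Let $t_0=\max\{T-\kappa,0\}$. By (13), $Z(t_0)\le Y(F_0)$. Both $Z(T)$ and $Y(F_0)$ exceed $Z(t_0)$ by nonnegative matrices of total mass at most $\kappa$. Hence $|B_T-\bar u(F_0)|\le\kappa$, which settles the case $q=-\infty$.

Let $q>-\infty$, and fix a small constant $\delta\in(0,1)$. If $\kappa^{3/2}\ge\delta T$, then $T(\mathsf{OPT}-\mathsf{ALG})\le T^2\le\kappa^3/\delta^2$.

Otherwise $\kappa<T$, so the index $T$ is not irregular and $F_0\ge Tp/2$. By Lemma 1 and compactness, every coordinate of $\bar u(F_0)$ is at least $cT$. The vector $B_T$ and all vectors $\bar u(F_{\bar k})$ with $k\le\kappa$ lie within $C\kappa^{3/2}$ of $\bar u(F_0)$. For small $\delta$, they lie in a region where $\nabla w$ is $(C/T)$-Lipschitz. Concavity and equality of row sums give
$$\mathsf{OPT}-\mathsf{ALG}\le\nabla w(B_T)\cdot(\bar u(F_0)-B_T)=\sum_{\ell,i}\big(Z(T)-Y(F_0)\big)_\ell^i\;d_\ell^i(\nabla w(B_T)).$$

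The positive coefficients in this sum total at most $\kappa$. A pair with a positive coefficient was used when some $k\le\kappa$ arrivals remained. It belongs to the support of $Y(F_{\bar k})$, so its reduced cost at $\nabla w(\bar u(F_{\bar k}))$ is zero. Its reduced cost at $\nabla w(B_T)$ is therefore at most $C\kappa^{3/2}/T$. Thus $T(\mathsf{OPT}-\mathsf{ALG})\le C\kappa^{5/2}$. ∎

### A.6. Proof of Proposition 3

The constants in this proof do not depend on $M\ge2$, which is chosen large where indicated. Write $N=N(T)$. Since $|N-F_k|\le k$, every realization of the remaining arrivals gives $N\in Q$ and $\mu(N)\ge Mk/2$. The process
$$v_t=B_t-\sum_\ell N_\ell(t)h_\ell$$
has the increments appearing in (4), and $v_T=B_T-\bar u(N)$.

*Two estimates for $q>-\infty$.* We have $\bar u(N)/T=u_*+O(\varepsilon)$. Put $\lambda=\nabla w(\bar u(N))$. First, for $v\in U$ with $|v|\le Ck$,
$$T\big[w(\bar u(N))-w(\bar u(N)+v)\big]=(1+O(\varepsilon))f(v).\tag{14}$$
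To see this, note that $\lambda\cdot v=0$ because $S\subseteq A$. Hence $\lambda_*\cdot v=O(\varepsilon|v|)$. Along the segment from $\bar u(N)$ to $\bar u(N)+v$,
$$-T\nabla^2w=(1-q)\Big[\operatorname{diag}(\lambda_*^i/u_*^i)-\frac{\lambda_*\lambda_*^\top}{w(u_*)}\Big]+O(\varepsilon).$$
Taylor's formula and $|v|^2\le Cf(v)$ now give (14).

Second,
$$d_\ell^i(\lambda)\ge cMk/T\qquad\text{for }(\ell,i)\notin A.\tag{15}$$
Choose $(\ell,j)\in S$, and put $a=\alpha_\ell^jH(N)/\bar u^j(N)$ and $a'=\alpha_\ell^iH(N)/\bar u^i(N)$. By (3), $a-a'\ge c\mu(N)/T$. Since $a$ is bounded above and away from zero, $a^{1-q}-a'^{\,1-q}\ge c(a-a')$. Equation (2) gives (15).

**Part (a) for $q=-\infty$.** We have $\mathsf{OPT}-\mathsf{ALG}\ge f(v_T)$. No step increases $\lambda_Q\cdot v_t$, so $\lambda_Q\cdot v_{T-k}\le0$. By (8), the conditional regret is at least $W_k(v_{T-k})\ge r_k(Q)$.

**Part (a) for $q>-\infty$.** If $T(\mathsf{OPT}-\mathsf{ALG})\ge r(Q)$ for every realization of the last $k$ arrivals, we are done. Otherwise, consider a realization on which this fails.

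The vector $\bar u(N)/T$ maximizes the strongly concave function $B\mapsto\frac1n\sum_i\psi(B^i)$ over the feasible utility vectors divided by $T$. Also, $\mathsf{ALG}\ge cT$ on this realization. Therefore
$$\frac{c|v_T|^2}{T^2}\le\psi(\mathsf{OPT}/T)-\psi(\mathsf{ALG}/T)\le\frac{C(\mathsf{OPT}-\mathsf{ALG})}T,$$
so $|v_T|\le C$. Let $\zeta$ be the total amount allocated outside $A$ during the whole horizon. Concavity and (15) give
$$\mathsf{OPT}-\mathsf{ALG}\ge\sum_{\ell,i}Z_\ell^i(T)\,d_\ell^i(\lambda)\ge cMk\zeta/T,$$
so $\zeta\le C$. All realizations share the first $T-k$ allocations. Hence $|v_T|\le Ck$ and $\zeta\le Ck$ on every realization.

Now modify the allocations in all $T$ periods by moving every share outside $A$ to a fixed pair in $S$ of the same type. Denote the modified quantities by tildes. The segment from $B_T$ to $\tilde B_T$ stays within $Ck$ of $\bar u(N)$, so the gradient of $w$ along it is within $Ck/T$ of $\lambda$. For $M$ large enough, (15) shows that each reassignment contributes a nonnegative derivative along this segment. Thus $w(\tilde B_T)\ge w(B_T)$.

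By Lemma 2(b), $\tilde v_t\in U$ for all $t$. Given the history, the last $k$ modified decisions form an admissible online control for (4). So the conditional mean of $f(\tilde v_T)$ is at least $r_k(Q)$. Equation (14) and $r_k(Q)\le C$ prove (a).

**Part (b).** Put $\hat Y=Y(F_k)-Z(T-k)$. Its row sums are $kp_\ell$, and (6) shows that it vanishes outside $S$. By (3) and (6), its entries on $S$ are at least $\gamma k$ when $M$ is large. Hence $\xi_\ell=\hat Y_\ell/(kp_\ell)$ defines a static rule with entries at least $\gamma$ on $S$, and
$$v_{T-k}=-u(\hat Y)+k\sum_\ell p_\ell h_\ell=-kg(\xi).$$
Follow an optimal control for (4). By Proposition 1, the conditional mean of $f(v_T)$ is at most $r(Q)+Ce^{-c\sqrt k}$. Moreover, $|v_T|\le2\Gamma k$.

If $q>-\infty$, then $v_T\in U$ and (14) completes the proof. If $q=-\infty$, then for large $M$, (3) gives $\bar u^i(N)-H(N)\ge2\Gamma k$ for $i\notin I$. These agents finish with at least $H(N)$, so $\mathsf{OPT}-\mathsf{ALG}\le f(v_T)$. ∎

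### A.7. Proof of Theorem 1

Since $\sigma_T(\mathsf{OPT}-\mathsf{ALG})\le T^2$, we may assume that $T$ is large. Fix an integer $0\le J\le T^{1/3}$, and let
$$K=\max\{k\in\{0,\dots,J\}:\mu(F_k)\ge Mk\}.$$
Then $T-K$ is a stopping time. If $K\ge1$, the vectors $F_K$ and $N(T)$ lie in the same cell.

*Step 1: the cell is rarely settled late.* For $k\le\sqrt T$ and $s\ge0$,
$$\mathbb P\{\mu(F_k)\le s\}\le C(1+s)/\sqrt T.\tag{16}$$
It suffices to check this for $s\le\sqrt T$ and one form $\phi\in\Phi$ at a time. If $\phi(p)=0$, then $\phi(F_k)$ is a centered sum of $T-k$ independent terms of positive variance, and Berry–Esseen applies. If $\phi(p)\ne0$, its mean is $T\phi(p)$, and Hoeffding's inequality applies.

For $j<J$, the event $K\le j$ implies $\mu(F_{j+1})<M(j+1)$. By (16), it has probability at most $C(j+1)/\sqrt T$. Summing over $j$ gives, for any fixed $c>0$,
$$\mathbb E\,e^{-c\sqrt K}\le e^{-c\sqrt J}+C/\sqrt T.\tag{17}$$

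For $1\le j<J$, the event $K\le j$ also implies $\mu(F_{\bar j})\le Cj^{3/2}$. The latter event depends only on the first $T-\bar j$ arrivals, whereas irregularity of $j$ depends only on the last $\bar j$. By independence, (16) and Proposition 2,
$$\mathbb P\{j\text{ is irregular},\ K\le j\}\le Cj^{3/2}e^{-c\sqrt j}/\sqrt T.$$
For $j\ge J$, the same probability is at most $Ce^{-c\sqrt j}$. Multiply these bounds by $j^3$ and sum, using (17) for the event $K\le\lceil1/\gamma\rceil$. This yields
$$\mathbb E\big[\kappa^3\,\mathbf 1\{K\le\kappa\}\big]\le Ce^{-c\sqrt J}+C/\sqrt T.\tag{18}$$

Finally, $|F_K-Tp|\le|N(T)-Tp|+J$. So the quantity $\varepsilon$ of Proposition 3, evaluated at $k=K$, has mean at most $C/\sqrt T$. The *atypical* event $|F_K-Tp|>T^{2/3}$ has probability at most $Ce^{-cT^{1/3}}$. It contributes $O(T^{-1/2})$ to each expectation below.

*Step 2: the law of the cell.* Let $\hat r=r(Q)$ when $N(T)\in Q$, and let $\hat r=0$ when $N(T)$ lies in no cell. For $L\ge2$, Berry–Esseen applied to the first $L-1$ counts gives
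$$\mathbb P\{N(T)\in Q\}=\mathbb P\{p+G/\sqrt T\in Q\}+O(T^{-1/2}).$$
For $L=1$ this is trivial. The probability on the right differs from $\omega_Q$ by at most $\mathbb P\{|G|\ge c\sqrt T\}$. Therefore
$$\mathbb E\,\hat r=\rho_q+O(T^{-1/2}).\tag{19}$$

*Step 3: the lower bound.* Take $J=\lfloor T^{1/3}\rfloor$ and any online policy, and condition on its history at time $T-K$. Outside the atypical event, Propositions 1 and 3(a) show that $\sigma_T$ times the conditional regret is at least
$$r(Q)-Ce^{-c\sqrt K}-C\varepsilon$$
whenever $K\ge1$, where $Q$ is the cell of $F_K$. The event $K=0$ has probability $O(T^{-1/2})$ by (17), and regret is nonnegative. Taking expectations and using (17) and (19) gives $\sigma_T\mathcal R_T^*\ge\rho_q-C/\sqrt T$.

*Step 4: the upper bound.* Take $J=\min\{m,\lfloor T^{1/3}\rfloor\}$. Consider the policy $\pi$ that follows $\mathsf{TEF}_0$ until time $T-K$. If $K\ge1$, the history is typical and (6) holds at $k=K$, it switches to the continuation of Proposition 3(b). Otherwise it keeps following $\mathsf{TEF}_0$.

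Since $K\le m$, this online policy agrees with $\mathsf{TEF}_m$ through time $T-m$. Optimality of the exact finish gives $\mathcal R_T(\mathsf{TEF}_m)\le\mathcal R_T(\pi)$.

If $\pi$ does not switch, then by Proposition 2 either the history is atypical or $K\le\kappa$, and its scaled regret is at most $C\kappa^3$. Hence
$$\sigma_T\mathcal R_T(\pi)\le\mathbb E\,\hat r+C\,\mathbb E\,e^{-c\sqrt K}+C\,\mathbb E\big[\kappa^3\mathbf 1\{K\le\kappa\}\big]+C/\sqrt T.$$
Now apply (17)–(19) and $e^{-c\sqrt J}\le e^{-c\sqrt m}+C/\sqrt T$. ∎

### A.8. Proof of Proposition 4

For $N$ near $p$, the unique optimal solution gives the first type to agent 1, gives the second to agent 2, and splits the third so as to equalize utilities. In particular, $\mathbb E[\mathsf{OPT}]=T/2-o(1)$.

Every cell with $\omega_Q>0$ has $h_\ell=(1/2,1/2)$ and $U=\{(D/2,-D/2):D\in\mathbb R\}$. On $U$, the terminal cost is $|D|/2$ for $q=-\infty$ and $(1-q)D^2/4$ otherwise.

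Giving a share to an agent who does not value it is dominated. So we may assume that the three types change $D$ by $+1$, by $-1$, and by a chosen amount in $[-1,1]$, respectively. For any even convex terminal cost, backward induction shows that the value functions are even and convex. Hence $0$ is an optimal starting state, and it is optimal to move as close to $0$ as possible.

Under this rule, $|D|$ moves from $0$ to $1$ with probability $2/3$ and otherwise stays at $0$. From $j\ge1$ it moves up with probability $1/3$ and down with probability $2/3$. This chain is aperiodic, with stationary law
$$\varpi_0=\tfrac13,\qquad \varpi_j=\tfrac23\,2^{-j}\quad(j\ge1).$$
Started at $0$, its law is always at most $3\varpi$, so its moments converge. The first two moments of $\varpi$ are $4/3$ and $4$. This gives $\rho_{-\infty}=2/3$ and $\rho_q=1-q$ for finite $q$.

Under the static fluid policy, $D_T=B_T^1-B_T^2$ is a centered random walk with variance $2T/3$. When $|D_T|\le T^{2/3}$, Taylor's formula gives
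$$T/2-w(B_T)=(1+o(1))\frac{(1-q)D_T^2}{4T}.$$
The complementary event is negligible by Hoeffding's inequality. So the regret tends to $(1-q)/6$, which completes (a).

For (b), suppose the rule for the last two periods is fixed at state $D$. The conditional mean of $T/2-\mathsf{ALG}$ is then at least
$$\Psi(D)=\min_{a\in[-1,1]}\tfrac12\,\mathbb E|D+X+X'|,$$
where $X$ and $X'$ are independent and take the values $1,-1,a$ with equal probability. The function $\Psi$ is even and convex, and $\Psi\ge W_2$.

At $D=0$, symmetry and convexity make $a=0$ optimal, so $\Psi(0)=4/9$. On the other hand, $W_2(0)=1/3$. Moving toward $0$ in the first $T-2$ periods minimizes $\mathbb E\Psi(D_{T-2})$, and stationarity gives $\sum_j\varpi_jW_2(j)=2/3$. Therefore
$$\liminf_{T\to\infty}\mathcal R_T\ge\sum_j\varpi_j\Psi(j)\ge\frac23+\frac13\Big(\frac49-\frac13\Big)=\frac{19}{27}.\qquad∎$$
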